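# Weak Equilibrium Design with Few Players and Guarantees: A Tight Factor of Two for Transition Subsidies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In equilibrium design, a principal subsidises the players of a concurrent mean-payoff game so that a temporal specification holds in some Nash equilibrium (weak implementation) or in all of them (strong implementation). Computing the least budget is known to be intractable. We ask how well it can be approximated, for pure finite-memory strategies, and find that the answer depends on where subsidies are attached.

If they are attached to *states*, as in the original model, then ratio $2^{\ell^{1-\varepsilon}}$ on inputs of length $\ell$ is NP-hard to achieve, even for two players and the specification *true*. If they are attached to *transitions*, the threshold for weak implementation is 2. For any fixed numbers of players and of GR(1) guarantees, we give a $(2+\varepsilon)$-approximation, with arbitrarily small additive error, that runs in polynomial time with an oracle for zero-sum mean-payoff games. Ratio $2-\varepsilon$ is NP-hard already for turn-based games with two players and two guarantees. The algorithm uses rational subsidies, and integer ones cost an additive term independent of the weights. We also show that the problem is as hard as the oracle's, and that, unless P = NP, neither size restriction can be dropped and strong implementation remains inapproximable.

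## 1 Introduction

When the components of a concurrent system pursue their own objectives, the system can be analysed as a game, and its correctness becomes a question about equilibria. If the equilibria are unsatisfactory, one would like to repair the system by changing the incentives. Gutierrez, Najib, Perelli and Wooldridge [1, 2] formalised this as *equilibrium design*. Players maximise mean payoffs, and a principal with a temporal goal adds subsidies to the weights of states. The cost of a design is the sum of its subsidies.

Those authors classified the exact decision and optimisation problems, all of which are NP-hard, and proposed efficient implementation as a next step. A principal, however, rarely needs the exact optimum. It needs a design that works and is not much more expensive than necessary. This paper determines when such a design can be found efficiently. Only the cost is approximated: equilibria are exact and the specification is satisfied exactly.

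In the original model the answer is negative, even for exponential approximation ratios and two players. A small change of model removes the obstacle. Suppose that a subsidy may depend on the previous state as well as the current one. Then, for fixed numbers of players and GR(1) guarantees, weak implementation can be approximated within $2+\varepsilon$ by solving polynomially many zero-sum mean-payoff games and linear programs. The constant 2 depends on neither of the two fixed numbers, and it is optimal as soon as both are at least two.

The difficulty is that a subsidy also benefits a player who deviates, so the intended path, the subsidies and the punishments must be chosen together. Moreover, some players may have to be kept exactly indifferent, so rounding errors cannot be ignored. We first show that, at twice the cost, the intended path can be assembled from boundedly many walks. We then generate a polynomial list of punishments, one of which nearly suits these unknown walks. Finally, we redistribute the remaining error exactly. Table 1 lists the results.

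| | State subsidies | Transition subsidies |
|---|---|---|
| Weak, fixed $N\ge2$ and $k\ge2$ | inapproximable (Thm. 6) | $2+\varepsilon$ (Thm. 11), not $2-\varepsilon$ (Thm. 13) |
| Weak, fixed $N\ge 2$, unbounded $k$ | inapproximable (Thm. 6) | not $k^{1-\varepsilon}$ (Prop. 14) |
| Weak, unbounded $N$ | inapproximable (Thm. 6) | inapproximable (Prop. 14) |
| Strong | inapproximable (Thm. 6) | inapproximable (Prop. 14) |

**Table 1.** Approximating the optimum budget, in the sense of Definition 3, with $N$ players and $k$ GR(1) guarantees. The upper bound uses a mean-payoff oracle. The lower bounds assume P ≠ NP.

## 2 Preliminaries

**Specifications.** We use LTL with its standard semantics. A GR(1) formula has the form
$$(\mathbf{GF}\psi_1\wedge\dots\wedge\mathbf{GF}\psi_l)\to(\mathbf{GF}\chi_1\wedge\dots\wedge\mathbf{GF}\chi_k),$$
where the $\psi_j$ and $\chi_j$ are Boolean combinations of propositions. The $\chi_j$ are its *guarantees*.

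**Arenas and games.** An arena has players $1,\dots,N$, a finite set $\mathrm{St}$ of states labelled with propositions, an initial state, and finite non-empty action sets $\mathrm{Ac}_i(s)$. An explicitly listed transition function $\mathsf{tr}$ maps a state and an action profile to a state. The *edges* are the pairs $(s,\mathsf{tr}(s,\vec a))$, and $E$ is the set of edges. The arena is *turn-based* if at each state at most one player has a choice.

A game $\mathcal G$ adds weights $w_i:\mathrm{St}\to\mathbb Z$, written in binary. For $e=(s,s')$ we put $w_i(e)=w_i(s)$.

As in [1], strategies are deterministic finite-state machines that observe all actions. Every outcome is therefore a *lasso*: a finite prefix followed by a closed walk, the *period*, repeated forever. The payoff $\mathsf{pay}_i$ is the average of $w_i$ over the period.

**Nash equilibrium.** A strategy profile is a Nash equilibrium if no player gains by changing strategy alone. Let $\mathsf{pun}_i(s)$ be the value at $s$ of the zero-sum game in which, at each step, the other players choose their actions and player $i$ then responds, aiming to maximise the mean of $w_i$. Both sides have memoryless strategies that are optimal from all states [4]. A *mean-payoff oracle* returns the values and such strategies for any turn-based zero-sum mean-payoff game. It can be implemented in pseudo-polynomial time [5].

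**Fact 1** ([3]; [2, Theorem 4.2])**.** *An ultimately periodic path $(s_0,\vec a^{\,0}),(s_1,\vec a^{\,1}),\dots$ is the outcome of a Nash equilibrium if and only if*
$$\mathsf{pun}_i\big(\mathsf{tr}(s_t,(\vec a^{\,t}_{-i},a_i))\big)\le\mathsf{pay}_i\quad\text{for all } i,\ t \text{ and } a_i\in\mathrm{Ac}_i(s_t).$$

**Circulations.** A *circulation* is a non-negative function on edges whose inflow equals its outflow at every vertex. It is a non-negative combination of simple cycles. For a function $f$ on edges and a walk or circulation $W$, we write $f(W)$ for the total of $f$, counted with multiplicities. The *cycle rank* of a graph is its number of edges, minus its number of vertices, plus its number of connected components. It is the dimension of the space of real-valued functions on edges that conserve flow.

## 3 From State Subsidies to Transition Subsidies

**Definition 2.** A *state scheme* is a family of functions $\kappa_i:\mathrm{St}\to\mathbb Q_{\ge0}$, and a *transition scheme* is a family $\kappa_i:E\to\mathbb Q_{\ge0}$. The *cost* of a scheme is the sum of all its values. The game $(\mathcal G,\kappa)$ has weights $w_i+\kappa_i$, payoffs $\mathsf{pay}^\kappa_i$ and punishment values $\mathsf{pun}^\kappa_i$.

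The schemes of [1] are the integer-valued state schemes. A transition scheme is a state scheme for the arena that also stores the previous state, so Fact 1 applies to both kinds.

A scheme *weakly implements* $\varphi$ if some equilibrium outcome of $(\mathcal G,\kappa)$ satisfies $\varphi$. It *strongly implements* $\varphi$ if, in addition, all of them do. Whenever some lasso satisfies $\varphi$, raising each player's weights to their maximum is a weak implementation.

**Definition 3.** Opt-WI and Opt-SI are the problems of minimising the cost of a weak and of a strong implementation, respectively. Let $\mathsf{opt}$ be the infimum of the costs. An *$\alpha$-approximation* takes an instance with finite $\mathsf{opt}$ and a rational $\delta>0$ in binary, and returns an implementing scheme of cost at most $\alpha(\mathsf{opt}+\delta)$. A problem is *inapproximable* if, unless P = NP, it has no polynomial-time $2^{\ell^{1-\varepsilon}}$-approximation for any $\varepsilon>0$, where $\ell$ is the input length.

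To prove inapproximability, we start from an instance of an NP-complete problem and an integer $M$. We build a game of size polynomial in the instance and linear in $\log M$, with $\mathsf{opt}\le2|\mathrm{St}|$ for yes-instances and $M\le\mathsf{opt}<\infty$ for no-instances. It then suffices to let $\log M$ be a large polynomial.

The next notion records how much can be paid to a player without spoiling a punishment.

**Definition 4.** A *deterrent* for player $i$ consists of a rational *level* $z$, a set $Z\subseteq\mathrm{St}$, a joint action $\tau(s)$ of the other players for each $s\in Z$, and a *potential* $h:Z\to\mathbb Q$. Put
$$T=\{(s,\mathsf{tr}(s,(\tau(s),a_i))) : s\in Z,\ a_i\in\mathrm{Ac}_i(s)\},$$
and for an edge $e=(s,s')$ inside $Z$ put
$$c(e)=z-w_i(e)+h(s)-h(s').$$
We require that $T\subseteq Z\times Z$ and that $c\ge0$ on $T$. The *capacity* $\mathsf{cap}(e)$ is $c(e)$ for $e\in T$, and $\infty$ for all other edges.

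Given a deterrent for each player, an edge $(s,s')$ is *secure* if some $\vec a$ with $\mathsf{tr}(s,\vec a)=s'$ satisfies $\mathsf{tr}(s,(\vec a_{-i},a_i))\in Z_i$ for all $i$ and $a_i$. In particular, $s'$ then lies in every $Z_i$.

**Lemma 5.** *Let $\kappa$ be a transition scheme. A lasso from the initial state, with period $W$, is an equilibrium outcome of $(\mathcal G,\kappa)$ if and only if there are deterrents for which all its edges are secure and, for every $i$,*
$$\kappa_i\le\mathsf{cap}_i\qquad\text{and}\qquad(z_i-w_i-\kappa_i)(W)\le0 .$$
*Each $z_i$ can be chosen in $[\mathsf{pun}_i(s),\ \mathsf{pun}_i(s)+\mathsf{cost}(\kappa)]$ for some state $s$.*

Proofs omitted from the main text are given in Appendix A.

## 4 Equilibrium Design: State Subsidies

A punished player may visit the same states as an obedient one, in a different order. We show that it is hard to decide whether a state subsidy can separate the two.

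Take an instance of Vertex Cover [7], with vertex set $V$, edge set $J$ and bound $t<|J|$. Let $B$ be a set of $|J|-t-1$ new elements, and let $R=V\sqcup J\sqcup B$. Give each $s\in R$ a list $\mathcal X_s$ of subsets of $R$. For $s=\{u,v\}\in J$, the list consists of $B\cup\{u\}$ and $B\cup\{v\}$. Every other list contains only $R$. Call a choice $(X_s\in\mathcal X_s)_{s\in R}$ *deficient* if $|\bigcup_{s\in I}X_s|<|I|$ for some $I\subseteq R$.

A deficient choice exists exactly when there is a vertex cover of size at most $t$. Indeed, such a cover gives a deficient choice with $I=J$. Conversely, a witness $I$ must lie in $J$, and at most $t-|J\setminus I|$ distinct endpoints are chosen on $I$. Adding one endpoint of each remaining edge gives a cover of size at most $t$.

**Theorem 6.** *With state subsidies, whether integer or rational, Opt-WI and Opt-SI are inapproximable, even for two players and $\varphi=\top$.*

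*Proof.* For $\varphi=\top$, both problems ask for a scheme under which an equilibrium exists. Enumerate $R$ as a ring $s_1,\dots,s_n$, with $s_{n+1}=s_1$, and put
$$A=M\big((M+1)n+1\big),\qquad H=A+M.$$

For $C\in\{M,H\}$, let $\Pi_C$ be a state at which both players choose a bit. Equal bits lead to an absorbing state with weights $(C,0)$, and different bits to one with weights $(0,C)$. The game also contains the ring, an absorbing state $\bot$, a state $d$ with weights $(-M,A)$ and sole successor $s_1$, and an initial state at which player 2 chooses between $s_1$ and $\Pi_M$. All remaining weights are zero.

At $s_j$, player 1 chooses a row of the following table and player 2 a column.

| | allow | flee | $X\in\mathcal X_{s_j}$ |
|---|---|---|---|
| next | $s_{j+1}$ | $\bot$ | $\bot$ |
| detour (only at $s_n$) | $d$ | $\bot$ | $\bot$ |
| jump to $r\in R$ | $r$ | $\Pi_H$ | $r$ if $r\in X$, otherwise $\bot$ |

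*Suppose that some choice is deficient*, with witness $I$ and $U=\bigcup_{s\in I}X_s$. Pay player 1 the subsidy $1+\mathbf 1_I-\mathbf 1_U$ on the ring. Its total lies between $n+1$ and $2n$. Let the period consist of $M+1$ rounds of the ring followed by $d$. Player 2 receives $M$. Player 1 receives at least 1, because
$$(M+1)(n+1)-M=(M+1)n+1 .$$

Unilateral choices of player 1 lead to $R\cup\{d\}$. From there, if player 2 always plays $X_s$, the play either ends in $\bot$ or follows every visit to $I$ by a visit to $U$. This holds player 1 to at most 1. Unilateral choices of player 2 lead either to $\Pi_M$, which is worth $M$, or to $R\cup\{d,\bot\}$, where player 1 holds him to 0 by always playing next. By Fact 1, $\mathsf{opt}\le2n$.

*Suppose that no choice is deficient*, and that a scheme of cost less than $M$ admits an equilibrium. Its outcome avoids $\Pi_M$ and $\Pi_H$, since the loser there would change his bit. The choice at the initial state gives $\mathsf{pay}^\kappa_2\ge M$, so the outcome avoids $\bot$ and its period contains $d$. Since $\mathsf{pay}^\kappa_2<H$, player 1 never jumps. Thus player 2 always allows, and the period consists of complete rounds and at least one visit to $d$.

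Let $\mu=\frac1n\sum_{s\in R}\kappa_1(s)$, so that $0\le\mu<M$. Player 1's subsidised weight at $d$ is negative, and hence $\mathsf{pay}^\kappa_1<\mu$.

Consider an optimal memoryless punishment of player 1. If it flees at a ring state, that state has punishment value at least $H>\mu$. Otherwise, at every $s\in R$ it lets player 1 move to any element of some $X_s\in\mathcal X_s$. By Hall's theorem these moves contain a permutation of $R$, and one of its cycles has average weight at least $\mu$. In both cases some ring state has $\mathsf{pun}^\kappa_1\ge\mu$. Player 1 can jump to that state from the outcome, contradicting Fact 1. Hence $\mathsf{opt}\ge M$. ∎

## 5 Equilibrium Design: Transition Subsidies

From now on, all schemes are transition schemes. To treat both specification languages together, we use *tasks*. A task consists of:

- a graph $\Gamma$ with initial vertices, and a projection of $\Gamma$ to $(\mathrm{St},E)$ that preserves edges, sends initial vertices to the initial state, and gives each edge of $E$ at most $q$ preimages;
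- a set $Y$ of allowed vertices;
- between 1 and $k$ target sets of vertices.

A lasso of $\Gamma$ from an initial vertex is *accepting* if its period stays in $Y$ and meets every target. Edges of $\Gamma$ inherit weights, subsidies, capacities and security from their projections. A scheme *solves* the task if the projection of some accepting lasso is an equilibrium outcome.

Weak implementation of a GR(1) formula amounts to solving one of $l+1$ tasks on the arena itself, with $q=1$: the period either avoids some $\psi_j$ or meets all the guarantees. (Where no target is needed, we use the set of all vertices.) An LTL formula gives a single task with $k=1$, namely the product with a Büchi automaton, and $q$ then depends only on the formula.

Fix $N,k,q$ and a rational $\varepsilon\in(0,1]$. Given a task and a rational budget $\beta>0$, put
$$m=6N+4k+\Big\lceil\frac{16qN}{\varepsilon}\Big\rceil,\qquad \eta=\frac{\varepsilon\beta}{N},\qquad\theta=\frac{\eta}{2Nm(m+2)},\qquad\zeta=\frac{\varepsilon\beta}{2N|E|}.$$
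Note that $m$ and $\beta/\theta$ are constants. Let $L$ be twice the number of edges of $\Gamma$. The *grid levels* of player $i$ are the polynomially many numbers $\mathsf{pun}_i(s)+j\zeta$, for $s\in\mathrm{St}$ and integers $0\le j\le\lceil\beta/\zeta\rceil$.

### 5.1 Paths of Bounded Shape

The factor 2 is lost in the following lemma and nowhere else.

**Lemma 7.** *Suppose that a scheme of cost at most $\beta$ solves the task. Then there are a scheme $\kappa$, deterrents $D_i^*$ with grid levels $z_i$ and $\kappa_i\le\mathsf{cap}_i^*$, and a strongly connected multigraph $K$ with between 1 and $m$ arcs, with the following properties. Each node of $K$ is labelled by a vertex of $\Gamma$, and each arc $a$ by a walk $P_a$ of length between 1 and $L$ that joins the labels of its ends. Moreover:*

1. *The walks $P_a$ are secure, lie in $Y$, project into every $Z_i^*$, and are reachable from an initial vertex along secure edges. Every target contains a node label.*
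2. *The numbers $p_{i,a}=\kappa_i(P_a)$ sum to at most $2q(1+\varepsilon)\beta$. Unless $P_a$ is a single edge, $\sum_ip_{i,a}\le\eta/2$.*
3. *$K$ has a strictly positive circulation $x$ such that $\sum_ax_a\,(z_i-w_i-\kappa_i)(P_a)\le0$ for every $i$.*

*Proof.* Take a solving scheme, its accepting lasso with period $W$, and deterrents from Lemma 5. Let $H$ be the subgraph of $\Gamma$ formed by $W$.

*Normalisation.* Raise each level by at most $\zeta$ to a grid level $z_i$, and raise $\kappa_i$ by the same amount on every edge. Add a further $\zeta$ on every edge outside $T_i^*$. The cost is now at most $(1+\varepsilon)\beta$, and $\kappa_i\le\mathsf{cap}_i^*$ still holds.

Put $r_i=z_i-w_i-\kappa_i$, so that $r_i(W)\le0$, and let $I=\{i:r_i(W)<0\}$. If $i\notin I$, then $W$ projects into $T_i^*$, because of the further $\zeta$. The numbers $c_i^*(e)-\kappa_i(e)$ along $W$ are then non-negative and sum to zero, so they all vanish. Hence, for $i\notin I$, $r_i$ vanishes on every circulation of $H$.

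*Providing the payoffs.* Consider the polyhedron of circulations $y$ on $H$ with $\sum_ey_e\ge1$ and $r_i(y)\le-1$ for all $i\in I$. It contains a multiple of $W$. Let $y$ be a vertex of it, with support $H_0$.

The cycle rank of $H_0$ is at most $N+1$. Otherwise some non-zero flow-conserving function on $H_0$ would be annihilated by all the side constraints, and $y$ could be perturbed in both directions. The components of $H_0$ are strongly connected and each contains a cycle, so there are at most $N+1$ of them.

*Connecting the pieces.* Select a vertex of $H$ in each target, and contract every component of $H_0$ in $H$. Call the contracted vertices and the images of the selected vertices *terminals*. There are $t\le N+1+k$ of them.

Fix one terminal as a root. The contracted graph is strongly connected, so it contains a tree directed away from the root and a tree directed towards it, each containing all terminals and having only terminals as leaves. Take disjoint copies of the two trees, identify the two copies of each terminal, and expand the contracted components again.

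The resulting graph $S$ is strongly connected, and its cycle rank $\gamma$ satisfies
$$\gamma\le(t-1)+(N+1)\le2N+k+1 .$$
The trees use no edge of $H_0$, so every edge of $H$ has at most two copies in $S$. Hence $S$ has at most $L$ edges and carries total subsidy at most $2q(1+\varepsilon)\beta\le4q\beta$. Adding a large multiple of $y$ to any strictly positive circulation of $S$ gives a strictly positive circulation $x$ with $r_i(x)\le0$ for all $i$.

*Cutting into walks.* Mark the selected vertices and the vertices of total degree at least three. There are at most $2(\gamma-1)$ of the latter. The marks divide $S$ into at most $3(\gamma-1)+k\le6N+4k$ directed paths, on each of which $x$ is constant.

Cut each path further, in rounds. A round removes the longest initial segment with total subsidy at most $\eta/2$, if that segment is non-empty, and then removes the next edge, if there is one. A round that removes such an edge consumes more than $\eta/2$ of subsidy, so there are at most $8qN/\varepsilon$ of these rounds in total. Each path has at most one other round. We obtain at most $m$ pieces, and these are the arcs of $K$. ∎

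### 5.2 A Short List of Deterrents

The labels of $K$ can be enumerated, but the walks $P_a$ cannot. Nor can the potentials, whose range is exponential. We therefore construct deterrents adaptively.

A *request* is either a ban on an edge or an inequality $h(u)-h(v)\ge\rho$ for two states $u,v$. A deterrent *meets* a ban if the edge is not in $T$. It meets an inequality if $u\notin Z$, or if $u,v\in Z$ and the inequality holds.

**Lemma 8.** *Given a player, a level and a list of requests, one can compute, in polynomial time with a mean-payoff oracle, a deterrent of that level that meets the requests and whose set $Z$ contains the set of every other such deterrent.*

A *candidate* for player $i$ is any deterrent obtained as follows. Choose a grid level and at most $m$ bans, and apply Lemma 8. Then repeat the following at most $m$ times. Choose states $u,v$ in the current set $Z$ and an integer $1\le j\le4q\beta/\theta$. Add the request that $h(u)-h(v)$ be at least its current value plus $j\theta$, and apply Lemma 8 again.

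Since $m$ is constant, all candidates can be listed in polynomial time with the oracle.

**Lemma 9.** *Let $D^*$ be a deterrent with a grid level. Let at most $m$ walks $P_a$ inside $Z^*$ be given, together with numbers $0\le p_a\le\min\{\mathsf{cap}^*(P_a),\,4q\beta\}$. Then some candidate of the same level has $Z\supseteq Z^*$ and satisfies, for every $a$,*
$$\mathsf{cap}(P_a)\ge p_a-\theta,\qquad\text{and}\qquad\mathsf{cap}(P_a)=\infty\ \text{ if }\ \mathsf{cap}^*(P_a)=\infty .$$

*Proof.* We make only requests that $D^*$ meets, so $Z\supseteq Z^*$ throughout. For every walk with $\mathsf{cap}^*(P_a)=\infty$, ban one of its edges outside $T^*$. This ensures the last condition.

Suppose that the current deterrent has $\mathsf{cap}(P_a)<p_a-\theta$, where $P_a$ goes from $u$ to $v$. Then $P_a$ lies in both $T$ and $T^*$, so
$$0\le c(P_a)<p_a-\theta\qquad\text{and}\qquad c^*(P_a)\ge p_a .$$
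Make the request given by $u$, $v$ and $j=\lfloor(p_a-c(P_a))/\theta\rfloor$.

By telescoping, the total of $c$ along $P_a$ depends on the potential only through $h(u)-h(v)$. The request therefore says that this total must be at least the present $c(P_a)+j\theta$, a number in $(p_a-\theta,\,p_a]$. So $D^*$ meets the request, and all later deterrents give $P_a$ capacity at least $p_a-\theta$. Each walk is treated at most once. ∎

### 5.3 The Algorithm

A *plan* is a strongly connected multigraph with between 1 and $m$ arcs, whose nodes are labelled by vertices of $Y$ so that every target contains a label. Each arc $a$ has a length $1\le\ell_a\le L$ and, for each player $i$, an *allowance* $b_{i,a}$ that is a non-negative multiple of $\theta$. We require
$$\sum_{i,a}b_{i,a}\le2q(1+\varepsilon)\beta+\varepsilon\beta,\qquad\text{and}\qquad\sum_ib_{i,a}\le\eta\ \text{ whenever }\ell_a>1. \tag{1}$$
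There are polynomially many plans.

Given deterrents, a *priced walk* for the arc $a$ is a walk of $\ell_a$ secure edges in $Y$ between the labels of the ends of $a$, together with payments. At each step $e$, player $i$ is paid $\min\{\mathsf{cap}_i(e),\,j\theta/L\}$ for some integer $j\ge0$. The integers used for player $i$ must sum to at most $Lb_{i,a}/\theta$. The *deficit* of $i$ on the priced walk is the total of $z_i-w_i$ minus the payments to $i$.

The procedure is as follows.

1. Enumerate all choices of a plan and of one candidate per player such that the node labels are reachable from an initial vertex along secure edges.
2. For each choice, look for non-negative multiplicities of priced walks such that the totals $x_a$ per arc form a circulation with all $x_a\ge1$, and the total deficit of every player is at most 0.
3. If they exist, keep $x$ fixed and pass to a basic solution. Return the scheme in which $\kappa_i(e)$ is the largest payment made to $i$ on any preimage of $e$ by a walk of that solution, or 0 if there is none.
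4. If no choice succeeds, report failure.

**Proposition 10.** *For fixed $N,k,q,\varepsilon$, the procedure runs in polynomial time with a mean-payoff oracle. Any scheme it returns solves the task and costs at most $2q(1+2\varepsilon)\beta$. It returns a scheme whenever the task can be solved at cost at most $\beta$.*

*Proof. Running time.* The priced walks for an arc are the source-to-sink paths of an acyclic graph of polynomial size. Its nodes record the position in the walk, the current vertex, and the sum of the integers used so far for each player. Deficits are additive along these paths. Step 2 is therefore a polynomial-size linear program over flows. A solution decomposes into polynomially many priced walks, and step 3 is a linear program over their multiplicities.

*Soundness.* With $x$ fixed, there is one equation per arc and one inequality per player. A basic solution therefore uses one walk per arc and at most $N$ further walks. All walks for an arc of length 1 project to the same edge, on which they pay player $i$ at most $b_{i,a}$. A further walk for a longer arc adds at most $\eta$. By (1), the cost is at most
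$$\sum_{i,a}b_{i,a}+N\eta\ \le\ 2q(1+\varepsilon)\beta+2\varepsilon\beta\ \le\ 2q(1+2\varepsilon)\beta .$$

Scale the multiplicities to integers. The copies of the walks form a connected multigraph on the nodes of the plan, with equal in-degrees and out-degrees. An Euler tour gives a secure closed walk $W$ in $Y$ that meets every target, and step 1 supplies a secure prefix. Each $\kappa_i(e)$ is at least every payment to $i$ on $e$, so $(z_i-w_i-\kappa_i)(W)\le0$. Also $\kappa_i\le\mathsf{cap}_i$. By Lemma 5, the task is solved.

*Completeness.* Take the objects of Lemma 7. For each player $i$, take the candidate that Lemma 9 provides for $D_i^*$, the projections of the $P_a$, and the numbers $p_{i,a}$. Since $Z_i\supseteq Z_i^*$, secure edges remain secure. A capacity may fall short of $p_{i,a}$ by up to $\theta$, and we now repair this.

Fix $i$. Call an arc *finite* if $\mathsf{cap}_i(P_a)<\infty$, and give each finite arc the weight
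$$d_a=\mathsf{cap}_i(P_a)-p_{i,a}\ge-\theta .$$
A finite arc also has finite $\mathsf{cap}_i^*$. Around a cycle of finite arcs the potentials cancel, so $\mathsf{cap}_i$ and $\mathsf{cap}_i^*$ both sum to the total of $z_i-w_i$. Since $p_{i,a}\le\mathsf{cap}_i^*(P_a)$, the cycle has non-negative $d$-weight.

Let $g(u)$ be the least $d$-weight of a possibly empty walk of finite arcs starting at the node $u$. Then $-m\theta\le g\le0$, and $g(u)-g(v)\le d_a$ for every finite arc $a$ from $u$ to $v$. For an arbitrary arc $a$ from $u$ to $v$, define
$$p'_{i,a}=\max\{0,\ p_{i,a}+g(u)-g(v)\}.$$
Then $p'_{i,a}\le\mathsf{cap}_i(P_a)$ and $p'_{i,a}\le p_{i,a}+m\theta$. Because $x$ is a circulation, the terms in $g$ cancel, and
$$\sum_ax_a\,p'_{i,a}\ \ge\ \sum_ax_a\,p_{i,a}. \tag{2}$$

Distribute $p'_{i,a}$ over the steps of $P_a$ within their capacities. Round each share up to a multiple of $\theta/L$ and truncate it at the capacity. Doing this for every player turns $P_a$ into a priced walk for the allowances
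$$b_{i,a}=\theta\big(\lceil p_{i,a}/\theta\rceil+m+1\big)\le p_{i,a}+(m+2)\theta .$$
These satisfy (1), by Lemma 7(2) and because $mN(m+2)\theta=\eta/2$. So $K$ becomes a plan. By Lemma 7(3) and (2), a suitable multiple of $x$ is a solution in step 2. ∎

**Theorem 11.** *Consider Opt-WI with rational transition subsidies and a fixed number of players. The following can be computed in polynomial time with a mean-payoff oracle:*

1. *a $(2+\varepsilon)$-approximation for GR(1) specifications with a fixed number of guarantees, for any fixed $\varepsilon>0$;*
2. *a $c_\varphi$-approximation for any fixed LTL specification $\varphi$, where $c_\varphi$ depends only on $\varphi$.*

*Proof.* For a given $\beta$, run the procedure on every task of the specification. If all runs fail, then $\mathsf{opt}\ge\beta$. Some run succeeds once $\beta$ reaches the cost of raising all weights to their maximum. Binary search over the positive multiples of $\delta$ finds a successful $\beta$ such that $\beta-\delta$ is zero or fails. Hence $\beta\le\mathsf{opt}+\delta$, and the ratio is $2q(1+2\varepsilon)$. For the first claim, use $q=1$ and replace $\varepsilon$ by $\varepsilon/4$. ∎

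**Corollary 12.** *In the setting of Theorem 11(1), with $\varepsilon\le1$, one can compute an integer transition scheme that weakly implements $\varphi$ at cost at most $(2+\varepsilon)\,\mathsf{opt}+3N|E|+3$. If the weights are written in unary, this takes polynomial time without an oracle.*

## 6 Optimality of the Approximation

### 6.1 The Factor Two

Lemma 7 may pay twice for an edge shared by its two trees. We now show that no efficient algorithm can avoid this loss.

We use the following consequence of the PCP theorem [8] and the reduction of Feige et al. [9]. Fix $\xi>0$, and let a graph be given whose vertices are partitioned into non-empty cliques $C_1,\dots,C_n$. It is NP-hard to distinguish the case in which some independent set meets every clique from the case in which every independent set has at most $\xi n$ vertices.

**Theorem 13.** *For every $\varepsilon>0$, it is NP-hard to approximate Opt-WI with transition subsidies within $2-\varepsilon$. This holds for two-player turn-based games with unary weights and $\varphi=\mathbf{GF}p\wedge\mathbf{GF}p'$. It holds for integer and for rational subsidies, and even if an additive error polynomial in the size of the arena is allowed.*

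*Proof.* Let $\xi\le1/5$ and $n\ge2$. Each vertex $o$ of the graph gives two states, $u_o$ and $v_o$. Each edge $\{o,o'\}$ gives a state $g_{oo'}$. There is also an absorbing state $\mathit{out}$. The moves are as follows.

- The only successor of $u_o$ is $v_o$. We call $(u_o,v_o)$ an *inner edge*.
- At $v_o$, with $o\in C_j$, player 1 may move to any $u_{o'}$ with $o'\in C_{j-1}\cup C_{j+1}$, where $C_0=C_{n+1}=\emptyset$. We call such an edge a *link*. He may also move to any $g_{oo'}$.
- At $g_{oo'}$, player 2 chooses among $u_o$, $u_{o'}$ and $\mathit{out}$.

Player 1 has weight $-1$ at each $u_o$ and weight $1$ at each $g_{oo'}$. Both players have weight $2n$ at $\mathit{out}$. All other weights are zero. The propositions $p$ and $p'$ hold at the $v$-states of $C_1$ and $C_n$, respectively, and the play starts at a $v$-state of $C_1$. The inner edges and links form a strongly connected graph controlled by player 1, which we call the *ladder*.

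*Suppose that an independent set meets every clique.* Pay player 1 one unit on each of its $n$ inner edges. Let him travel back and forth along the ladder through these edges, so that both payoffs are 0. At each $g_{oo'}$, let player 2 choose an endpoint outside the independent set. Then player 1 collects at most 0 between consecutive $v$-states, whatever he does. Player 2 never moves on the outcome. So this is an equilibrium, and $\mathsf{opt}\le n$.

*Suppose that all independent sets have at most $\xi n$ vertices.* In particular, $\xi n\ge1$ and the graph has an edge. Let $\kappa$ weakly implement $\varphi$ at cost less than $2n$. The outcome avoids $\mathit{out}$, so $\mathsf{pay}_2^\kappa<2n$. It therefore avoids all $g$-states and stays in the ladder.

Put $\lambda=\mathsf{pay}^\kappa_1<2n$, and fix an optimal memoryless punishment of player 1. By Fact 1, every cycle he can reach from the ladder against this punishment has mean at most $\lambda$. This has three consequences.

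(a) At $g_{oo'}$ the punishment does not choose $\mathit{out}$. If it chooses $u_o$, the cycle $g_{oo'},u_o,v_o$ shows that $\kappa_1(u_o,v_o)\le3\lambda$. Hence $\lambda\ge0$, and the vertices whose inner edges carry more than $3\lambda$ form an independent set.

(b) Every ladder cycle $u_o,v_o,u_{o'},v_{o'}$ carries at most $\sigma=2+4\lambda$ of player 1's subsidy.

(c) Every closed walk made of edges of the period has mean exactly $\lambda$. Indeed, it can be completed to a multiple of the period by adding ladder cycles, and all closed walks in the ladder have mean at most $\lambda$.

Among the edges of the period, choose a simple path $P$ from a $v$-state of $C_1$ to a $v$-state of $C_n$, and a simple path $Q$ back to the starting state. Both consist of *steps*, each a link followed by an inner edge. Let $r$ be the number of steps that lower the clique index in $P$ or raise it in $Q$. Together, the paths have $2(n-1+r)$ steps. By (c),
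$$\kappa_1(P)+\kappa_1(Q)=\sigma(n-1+r).$$

Suppose that they share $r'$ links. A shared link goes the wrong way for one of the paths, so $r'\le r$. The inner edge following a shared link is also shared, and by (b) the two together carry at most $\sigma$.

The paths share at most $n-1+r$ inner edges in all. So at most $n'=n-1+r-r'$ further inner edges are shared, where $n'\ge n-1$. By (a) and (b), each of these carries at most $3\lambda$, apart from at most $\xi n$ that carry at most $\sigma$. Subtracting the subsidy on shared edges gives
$$\begin{aligned}\mathsf{cost}(\kappa)&\ge\sigma(n-1+r)-\sigma r'-3\lambda n'-\sigma\xi n\\&=2(n'-\xi n)+\lambda(n'-4\xi n)\\&\ge(2-4\xi)n,\end{aligned}$$
where the last step uses $n'\ge(1-\xi)n\ge4\xi n$.

Hence $\mathsf{opt}\ge(2-4\xi)n$, and it suffices to take $\xi<\varepsilon/4$. Multiplying all weights by a large polynomial multiplies both bounds by the same amount, and so absorbs the additive error. ∎

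### 6.2 The Hypotheses

The oracle, the two size restrictions and the restriction to weak implementation in Theorem 11(1) are each needed.

**Proposition 14.** *The following hold for transition subsidies.*

1. *A polynomial-time constant-factor approximation of Opt-WI for two players and $\varphi=\mathbf{GF}p$ would solve zero-sum mean-payoff games in polynomial time.*
2. *If the number of players is unbounded, Opt-WI is inapproximable for $\varphi=\mathbf{GF}p$.*
3. *If the number $k$ of guarantees is unbounded, approximating Opt-WI within $k^{1-\varepsilon}$ is NP-hard for every $\varepsilon>0$, even for one player.*
4. *Opt-SI is inapproximable for one player and $\varphi=\mathbf{GF}p\wedge\mathbf{GF}p'$.*

## 7 Conclusions & Related and Future Work

**Approximate vs. exact equilibrium design – connections with verification.** The model and the problems Opt-WI and Opt-SI are due to Gutierrez et al. [1, 2], who build on the analysis of equilibria by Ummels and Wojtczak [3]. Najib and Perelli [15] use reward machines to improve a designer's payoff, with algorithms that call an NP oracle. Gupta et al. [16] let a leader pay followers for compliance, and Almagor, Avni and Kupferman [17] repair games by changing winning conditions. We know of no earlier approximation ratio for the optimum budget. Theorems 6 and 11 give a computational reason to let a subsidy scheme remember one step of the play.

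**Equilibrium design vs. network design – connections with combinatorial optimisation.** Several of our ingredients are classical. Potentials for mean-payoff games go back to Gurvich, Karzanov and Khachiyan [6]. Obtaining strong connectivity from two trees is due to Frederickson and JáJá [11]. Rounding resources along a path follows Hassin [13], and guessing the expensive elements before taking a basic solution is standard in multi-objective optimisation [14].

In network design, a fixed number of terminals can be strongly connected at minimum cost in polynomial time [12]. Theorem 13 shows that incentives behave differently even with two targets, because the price of an edge depends on the punishment used. Lemma 9 and the redistribution (2) are what handle this dependence.

**Equilibrium design vs. reward design – connections with economics and AI.** Influencing a given game by non-negative payments was studied by Monderer and Tennenholtz [18] for normal-form games, and by Augustine et al. [19] for network design games. Banihashem et al. [20] prove hardness of approximation for a reward design problem in Markov decision processes, with a different measure of cost.

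**Future work: faster algorithms and smaller cases.** The exponent in our running time depends on $N$, $k$ and $1/\varepsilon$, so the algorithm is not practical as it stands. A recent preprint [21] gives a quasipolynomial algorithm for mean-payoff games. It would make Theorem 11 quasipolynomial without an oracle, but none of our proofs depends on it. We have not determined the best ratio for one player, for one guarantee, or for a given LTL formula.

## References

1. J. Gutierrez, M. Najib, G. Perelli, M. Wooldridge. Equilibrium design for concurrent games. CONCUR 2019. arXiv:2106.10192.
2. J. Gutierrez, M. Najib, G. Perelli, M. Wooldridge. Designing equilibria in concurrent games with social welfare and temporal logic constraints. *Log. Methods Comput. Sci.*, 2024. arXiv:2306.03045.
3. M. Ummels, D. Wojtczak. The complexity of Nash equilibria in limit-average games. CONCUR 2011.
4. A. Ehrenfeucht, J. Mycielski. Positional strategies for mean payoff games. *Int. J. Game Theory*, 1979.
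5. U. Zwick, M. Paterson. The complexity of mean payoff games on graphs. *Theor. Comput. Sci.*, 1996.
6. V. Gurvich, A. Karzanov, L. Khachiyan. Cyclic games and an algorithm to find minimax cycle means in directed graphs. *USSR Comput. Math. Math. Phys.*, 1988.
7. M. Garey, D. Johnson. *Computers and Intractability*. Freeman, 1979.
8. S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.
9. U. Feige, S. Goldwasser, L. Lovász, S. Safra, M. Szegedy. Interactive proofs and the hardness of approximating cliques. *J. ACM*, 1996.
10. S. Fortune, J. Hopcroft, J. Wyllie. The directed subgraph homeomorphism problem. *Theor. Comput. Sci.*, 1980.
11. G. Frederickson, J. JáJá. Approximation algorithms for several graph augmentation problems. *SIAM J. Comput.*, 1981.
12. J. Feldman, M. Ruhl. The directed Steiner network problem is tractable for a constant number of terminals. *SIAM J. Comput.*, 2006.
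13. R. Hassin. Approximation schemes for the restricted shortest path problem. *Math. Oper. Res.*, 1992.
14. F. Grandoni, R. Ravi, M. Singh, R. Zenklusen. New approaches to multi-objective optimization. *Math. Program.*, 2014.
15. M. Najib, G. Perelli. Synthesis of reward machines for multi-agent equilibrium design. ECAI 2024. arXiv:2408.10074.
16. A. Gupta, M. S. K. Deepak, B. K. Padarthi, S. Schewe, A. Trivedi. Incentive Stackelberg mean-payoff games. arXiv:1511.00188.
17. S. Almagor, G. Avni, O. Kupferman. Repairing multi-player games. CONCUR 2015.
18. D. Monderer, M. Tennenholtz. K-implementation. *J. Artif. Intell. Res.*, 2004.
19. J. Augustine, I. Caragiannis, A. Fanelli, C. Kalaitzis. Enforcing efficient equilibria in network design games via subsidies. arXiv:1104.4423.
20. K. Banihashem, A. Singla, J. Gan, G. Radanovic. Admissible policy teaching through reward design. AAAI 2022.
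21. OpenAI. Deterministic quasipolynomial-time mean-payoff games. Preprint, September 2026, github.com/openai/math.

## A Proofs

**Proof of Lemma 5.** Suppose that the deterrents exist. On $T_i$ we have
$$(w_i+\kappa_i)(s,s')\le z_i+h_i(s)-h_i(s').$$
Summing along any path in $T_i$ gives $\mathsf{pun}_i^\kappa\le z_i$ on $Z_i$. Also $z_i\le\mathsf{pay}^\kappa_i$. Choose a securing action profile for each edge and apply Fact 1.

Conversely, take an equilibrium outcome. Let $z_i$ be the largest value of $\mathsf{pun}^\kappa_i$ on the left of the inequality in Fact 1, so that $z_i\le\mathsf{pay}_i^\kappa$. Put $Z_i=\{s:\mathsf{pun}^\kappa_i(s)\le z_i\}$. Then all edges of the outcome are secure.

Let $\tau_i$ be an optimal memoryless punishment. Its edge set $T_i$ stays in $Z_i$ and contains no cycle of mean greater than $z_i$. Let $h_i(s)$ be the largest total of $w_i+\kappa_i-z_i$ over finite walks in $T_i$ from $s$. This gives $0\le\kappa_i\le c_i$ on $T_i$. The last claim follows from $\mathsf{pun}_i\le\mathsf{pun}^\kappa_i\le\mathsf{pun}_i+\mathsf{cost}(\kappa)$. ∎

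**Proof of Lemma 8.** Build a turn-based zero-sum game as follows. At a state $u$, the maximiser may move to $v$ with weight $\rho$, for any request $h(u)-h(v)\ge\rho$. Alternatively, he lets the minimiser choose $\vec a_{-i}$ and then chooses $a_i$. The resulting edge $e$ has weight $w_i(e)-z$, and the intermediate moves have weight zero. A banned edge leads instead to an absorbing position of weight 1.

Let $Z$ be the set of states of value at most 0, and let $\tau$ be an optimal memoryless strategy of the minimiser. Under $\tau$, plays from $Z$ reach no state outside $Z$, no banned edge and no positive cycle. Let $h(s)$ be the largest weight of a finite walk consistent with $\tau$ from $s$ to a state. This is computable in polynomial time, and it gives a deterrent that meets the requests.

Conversely, take any deterrent that meets the requests. When the minimiser follows it, its potential bounds from above the weight of all finite plays from its set. That set therefore lies in $Z$. ∎

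**Proof of Corollary 12.** Run the algorithm with $\delta=1$, and take the resulting scheme, deterrents and period. For each player, replace $z$ by $\lceil z\rceil$ and $h$ by $\lfloor h\rfloor$. The new function $\bar c$ is integer-valued, and $c-1<\bar c<c+2$. In particular $\bar c\ge0$ on $T$, so we still have a deterrent, with the same set $Z$.

On the edges of the period, put
$$\bar\kappa=\bar c-\lfloor c-\kappa\rfloor,$$
and elsewhere put $\bar\kappa=0$. On the period, $\bar\kappa$ is an integer strictly between $\kappa-1$ and $\kappa+3$, and so it is non-negative. There, $\bar c-\bar\kappa=\lfloor c-\kappa\rfloor$ is non-negative on $T$ and has total at most $0$ along the period. Lemma 5 therefore applies, and the cost has grown by at most $3N|E|$.

With unary weights, each $\beta$ tried is a polynomially bounded integer, and each $\mathsf{pun}_i(s)$ has denominator at most $|\mathrm{St}|$. A candidate takes a constant number of rounds to construct. So all the numbers in its construction are polynomially bounded and have a polynomially bounded common denominator. The algorithm of [5] then implements the oracle in polynomial time. ∎

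**Proof of Proposition 14.**

(1) Take a turn-based zero-sum game with integer weights on $n$ states. Its value is either at most 0 or at least $1/n$. Multiply the weights by $nM$ and let player 1 be the maximiser. Add an initial state at which he either enters the game or moves to an absorbing state of weight zero, which is the only state labelled $p$. By Fact 1, $\mathsf{opt}=0$ in the first case and $\mathsf{opt}\ge M$ in the second. Take $M$ larger than the approximation ratio, and $\delta=1$.

(2) We use a variant of the SAT reductions in [3]. Given a CNF formula with $v$ variables, introduce one player per literal, and a chooser whose weights are zero. For each clause in turn, the chooser picks one of its literals. That literal's player then either continues or moves to an absorbing state worth $M$ to him. Afterwards the play cycles forever through $v$ layers labelled $p$, one per variable $x$, in which the chooser picks the state $x$ or the state $\neg x$. The state of a literal has weight $vM$ for its player. All other weights are zero.

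A satisfying assignment gives an equilibrium at no cost. If there is none, every path that reaches the layers has picked both $x$ and $\neg x$ in the clause phase, for some $x$. These two players must receive $2M$ in total, while the weights give them exactly $M$. Hence $\mathsf{opt}\ge M$.

(3) Take an instance of Monotone SAT [7], in which each clause is entirely positive or entirely negative. Let it have $v$ variables, and make $M$ copies of each clause. The arena has an initial state $r$ with a loop. For each variable $x$ it has a state of weight $-1$, with edges $r\to x\to r$. A copy $t$ of a positive clause has edges $x\to t\to r$ for its variables $x$. A copy of a negative clause has edges $r\to t\to x$. All other weights are zero. The specification is $\bigwedge_t\mathbf{GF}t$, so $k$ is $M$ times the number of clauses.

Given a satisfying assignment, pay 1 on $(r,x)$ for true $x$, and 1 on $(x,r)$ for false $x$. No cycle has positive weight, and every copy lies on a cycle of weight zero through $r$. Hence $\mathsf{opt}\le v$.

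Conversely, suppose that a scheme of cost less than $M/2$ works, with optimal mean $\lambda$. The loop at $r$ gives $\lambda\ge0$. Let $a(x)$ be the largest total of $\kappa-\lambda$ over simple paths from $r$ to $x$, and let $b(x)$ be the same quantity for paths from $x$ to $r$. By optimality, $a(x)+b(x)\le1$.

Each clause has a copy whose incident edges carry less than $1/2$ in total, and this copy lies on a simple cycle of mean $\lambda$. So every positive clause contains a variable with $a(x)>1/2$, and every negative clause contains one with $b(x)>1/2$. Setting $x$ true exactly when $a(x)>1/2$ satisfies the formula. The gap $M/(2v)$ exceeds $2k^{1-\varepsilon}$ when $M$ is a large polynomial.

(4) It is NP-complete to decide whether a directed graph has a simple cycle through two given vertices [10], and we may assume that the graph is strongly connected. Label the two vertices $p$ and $p'$, start at the first, and give all vertices weight zero. Add an edge from the start to an absorbing state of weight $-M$ that carries both labels. Paying $M+1$ on its loop is a strong implementation, so $\mathsf{opt}$ is finite.

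If the cycle exists, pay 1 on each of its edges. Every optimal period then repeats this cycle, so $\mathsf{opt}\le|\mathrm{St}|$. If it does not exist, then under any scheme of cost less than $M$, some simple cycle of the original graph is optimal, and it violates $\varphi$. Hence $\mathsf{opt}\ge M$. ∎
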